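# Margin-based Domain Generalization without the Convex Hull: How Many Failure Domains Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization (DG) asks for one classifier that is accurate on domains not seen in training. The margin-based bound behind MADG contains the distance from the unseen domain to the convex hull of the sources, and this distance can make the bound vacuous. We remove it when the sources are collected where the current model fails.

Consider norm-bounded multiclass linear scores on bounded features. Take an arbitrary family of domains, any $m$ of which admit a common scoring function with $\rho$-margin loss at most $\tau$ on each. For a suitable $m=\exp(O(1/(\rho\epsilon)^2))$, fewer than $m$ failure domains yield a linear classifier with error at most $\tau+\epsilon$ on **every** domain of the family. The bound is independent of the dimension and the number of classes, and its exponent is optimal up to a constant.

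For error $c\tau+\epsilon$, with $c$ and a small enough $\epsilon$ fixed, deterministic classifiers have a sharp threshold. The required $m$ is $\exp(\Theta(1/\rho^2))$ for $1\le c<2$ and $\Theta(1/\rho^2)$ for $c\ge2$. A single linear classifier needs $\exp(\Theta(1/\rho^2))$ for every constant $c\geq 1$. With the 0-1 loss in place of the margin loss, no finite $m$ gives a factor below 2, even in the plane. Finally, for bounded binary scoring classes with a free bias and finitely supported domains, the sequential fat-shattering dimension characterizes when such a factor is attainable.

## 1 Introduction

A model trained on data from a few hospitals, cameras or regions is usually deployed on many others. DG studies what can be guaranteed on these unseen domains. One influential answer bounds the unseen error through discrepancies between domains [1, 2]. Dayal et al. [3] argued that the discrepancy should be built from the margin loss, following [4]. Their MADG algorithm rests on a bound of the form

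$$
\text{unseen error}\ \le\ \text{source margin loss}+\text{largest source discrepancy}+\gamma+\bar\lambda .
$$

Here $\gamma$ is the discrepancy between the unseen domain and the convex hull of the sources. The term $\bar\lambda$ is the margin loss of an ideal scoring function for the sources and that one unseen domain.

This bound leaves two questions open. First, aligning the sources does not control $\gamma$, which can equal 1 for every domain that is not itself a source (Remark 2). Second, the bound has the same form as its 0-1 predecessor, so it does not show whether a margin makes possible anything that the 0-1 loss does not.

We address both by keeping only an assumption of the type expressed by $\bar\lambda$. *Suppose that any $m$ domains of a family share a good scoring function. How large must $m$ be for $m$ sources to yield one classifier that is good on the whole family?* The sources cannot be arbitrary, since they might all coincide. We therefore add a domain to the sources when the current model fails on it. There is no distribution over domains, and the domains need not resemble each other. The difficulty is that the margin loss is not convex, so the average of good scoring functions can be bad.

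Our contributions are as follows. (i) For norm-bounded linear scores, we bound the number of failure domains needed to match the ideal margin loss on all domains, independently of the dimension and the number of classes. (ii) We prove matching lower bounds for deterministic classifiers, with a jump from exponential to polynomial at approximation factor 2. (iii) We show that from factor 2 onward, a vote of linear classifiers needs exponentially fewer sources than a single one. (iv) We show that factors below 2 are impossible for halfspaces under the 0-1 loss. For finitely supported domains, we characterize the bounded binary scoring classes with a free bias for which they are possible.

## 2 Related Work

**DG theory.** The bounds in [2, 3] are informative near the convex hull of the sources. Another line of work draws domains independently from a meta-distribution [5]. In that model, Dwork, Hu and Shao [6] characterize the number of sources needed to succeed on most domains, and finite VC dimension suffices. Dwork, Ghasemi and Hu [7] study the number of examples needed when the given sources satisfy a universality assumption. The protocol closest to ours is the online game of Rosenfeld, Ravikumar and Risteski [8], which concerns cumulative regret with convex losses. For non-convex losses on a given list of domains, randomized solutions are studied in [9], and the computational cost of derandomization in [10].

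**Helly theorems and online learning.** For zero loss and linear scores, the perceptron bound [11] answers our question. Dimension-free Helly theorems are known for convex sets [12], but sublevel sets of the expected margin loss are not convex. Discretizing the parameters gives a bound exponential in their number. To our knowledge, no dimension-free bound was known for a factor below 2 at positive loss.

Several of our ideas have earlier forms. The factor 2 of a weighted vote is classical, and deterministic learners cannot improve it for cumulative loss [13]. Theorem 2 adapts that argument, using branching experts in the spirit of [14]. Theorem 1 reaches factor 1 because DG needs only one successful round. Lemma 1 is an analogue of the good sets of Malliaris and Shelah [15] and of Eldan's low-covariance decompositions [16]. Majority also causes a threshold at 2 in promise satisfiability [17]. Theorem 5 uses the standard optimal algorithm [18, 19] and the extraction of thresholds from shattered trees [20, 21].

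## 3 Preliminaries

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, for example the range of a fixed feature extractor. Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. A *domain* is a Borel distribution $D$ of examples $z=(x,y)$. A *classifier* is a deterministic measurable map $h:\mathcal X\to\mathcal Y$, with error $\mathrm{err}_D(h)=\Pr_D[h(x)\ne y]$. Throughout, $\rho,\epsilon\in(0,1]$.

Let $\mathcal W$ be the Frobenius unit ball of $\mathbb R^{k\times d}$, and let $\Pi$ be the projection onto it. Each $w\in\mathcal W$ defines scores $f_w(x,y)=\sqrt2\langle w_y,x\rangle$ and a *linear classifier* $h_w(x)=\arg\max_y f_w(x,y)$. As in [3], the margin and the margin loss are

$$
\rho_w(z)=\tfrac12\Big(f_w(x,y)-\max_{y'\ne y}f_w(x,y')\Big),\qquad L_D(w)=\mathbb E_{z\sim D}\,\Phi_\rho(\rho_w(z)),
$$

where $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$. Thus $\mathrm{err}_D(h_w)\le L_D(w)$. For $k=2$ we use labels $\pm1$ and break ties toward $+1$. The margin is then $y\langle u,x\rangle$, where $u$ ranges over the unit ball of $\mathbb R^d$.

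For $u\in\mathcal W$, put $g_u(z)=(e_y-e_{y'})\otimes x/\sqrt2$, where $y'$ is the first highest-scoring label other than $y$ under $u$. Then $\|g_u(z)\|\le1$ and

$$
\rho_w(z)-\rho_u(z)\le\langle g_u(z),w-u\rangle. \tag{1}
$$

Since $\Phi_\rho$ is nonincreasing and $1/\rho$-Lipschitz,

$$
L_D(u)-L_D(w)\le\rho^{-1}\,\mathbb E_{z\sim D}\,|\langle g_u(z),w-u\rangle|. \tag{2}
$$

The *local ideal loss* of a nonempty family $\mathcal G$ of domains is

$$
\lambda_m(\mathcal G)=\sup_{D_1,\dots,D_m\in\mathcal G}\ \min_{w\in\mathcal W}\ \max_{t\le m}L_{D_t}(w).
$$

It is nondecreasing in $m$. As with $\bar\lambda$, the ideal function may depend on the domains chosen. We take their maximum loss, whereas $\bar\lambda$ takes a weighted sum.

**Definition 1.** For $c\ge1$, the *source number* $N_c(\rho,\epsilon)$ is the least $m\ge1$ such that, for all $d$, $k$ and $\mathcal G$, some classifier $h$ satisfies

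$$
\sup_{U\in\mathcal G}\mathrm{err}_U(h)\le c\,\lambda_m(\mathcal G)+\epsilon .
$$

The number $N_c^{\rm lin}(\rho,\epsilon)$ is defined in the same way with $h$ required to be linear.

Definition 1 lets $h$ depend on all of $\mathcal G$, which strengthens the lower bounds. Our upper bounds construct $h$ from the sources alone.

## 4 Margin-based Generalization to Every Domain: Theory

In round $t$, a learner proposes a classifier and then receives a domain $D_t$, which may depend on the proposal. Our learners maintain a finite measure $\mu$ on $\mathcal W$, of total mass $|\mu|$, and its kernel density

$$
\Psi_\mu(w)=\int e^{-a\|u-w\|^2}\,d\mu(u)\ \le\ |\mu| .
$$

We first show that whenever the mode of $\Psi_\mu$ fails, a definite amount of mass fails with it (Lemma 1). Half of that mass can be discarded without lowering the density at any good scoring function (Lemma 2). This gives Theorem 1, and a variant gives Theorem 2. We then derive the bound for unseen domains (Corollary 1) and its finite-sample form (Theorem 3). All proofs are in the Appendix.

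In the two lemmas, $a=8/(\rho\epsilon)^2$ and $s=\rho\epsilon/2$.

**Lemma 1.** *Let $\mu\neq0$ and let $v$ maximize $\Psi_\mu$ over $\mathcal W$. For every domain $D$,*

$$
\mu\{u:L_D(u)\ge L_D(v)-\epsilon/2\}\ \ge\ \tfrac12\Psi_\mu(v).
$$

**Lemma 2.** *Let $u,w\in\mathcal W$ satisfy $L_D(u)-L_D(w)\ge\epsilon/2$. Let $u'=\Pi(u+\sigma s\,g_u(z))$, where $z\sim D$ and $\sigma$ is an independent uniform sign. Then*

$$
\mathbb E\,e^{-a\|u'-w\|^2}\ge2\,e^{-a\|u-w\|^2}.
$$

**Theorem 1.** *Let $m_1=\lceil4e^{8/(\rho\epsilon)^2}\rceil$. For any adaptively chosen $D_1,\dots,D_{m_1}$ and every $w\in\mathcal W$, the proposals $v_t\in\mathcal W$ of Algorithm 1 satisfy*

$$
\min_{t\le m_1}\big(L_{D_t}(v_t)-L_{D_t}(w)\big)\le\epsilon .
$$

**Theorem 2.** *Let $m_2=\lceil144\log(6/\epsilon)/(\rho\epsilon)^2\rceil$. For any adaptively chosen $D_1,\dots,D_{m_2}$ and every $w\in\mathcal W$, the classifiers $h_t$ of Algorithm 2 satisfy*

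$$
\frac1{m_2}\sum_t\mathrm{err}_{D_t}(h_t)\le\frac2{m_2}\sum_tL_{D_t}(w)+\epsilon .
$$

An *auditor at level $b$* for $\mathcal G$ answers a proposal $h$ with some domain of $\mathcal G$ on which $h$ has error above $b$. This domain becomes a source, and it need not be the worst one. If there is no such domain, the auditor accepts $h$.

**Corollary 1.** *Let $c\in\{1,2\}$ and suppose $\lambda_{m_c}(\mathcal G)\le\tau$. Against any auditor at level $c\tau+\epsilon$, Algorithm $c$ collects fewer than $m_c$ sources and returns $h$ with*

$$
\mathrm{err}_U(h)\le c\tau+\epsilon\qquad\text{for every }U\in\mathcal G .
$$

*Hence $N_1^{\rm lin}\le m_1$ and $N_2\le m_2$. Moreover, every family satisfies*

$$
\min_{w\in\mathcal W}\sup_{U\in\mathcal G}L_U(w)\le\lambda_{m_1}(\mathcal G)+\epsilon. \tag{3}
$$

**Remark 1.** Inequality (3) is a dimension-free Helly theorem for the non-convex margin loss. If every $m_1$ domains can be fitted together, then all of them can, with an extra loss of $\epsilon$.

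**Remark 2.** The convex-hull term cannot give such a guarantee. Let $\rho\le0.3$, and let $D_j$ be the point mass at $((e_0+e_j)/\sqrt2,+1)$ for $1\le j<d$. The vector $e_0$ has zero loss on all these domains. The vector $(e_0-2e_j)/\sqrt5$ scores $-1/\sqrt{10}$ on $D_j$ and $1/\sqrt{10}$ on all the others. So, for any classifier that is correct on the family, the margin disparity discrepancy [4] between $D_j$ and any mixture of the other domains is 1. Thus $\gamma=1$ unless $D_j$ is a source.

We next replace each source by a sample, using Rademacher complexity.

**Theorem 3.** *Assume the setting of Corollary 1, but give the algorithm only the empirical distribution of $n$ fresh examples from each source. For $\delta\in(0,1)$, put*

$$
\Delta=\frac2\rho\sqrt{\frac{2k}n}+\sqrt{\frac{\log(2m_c/\delta)}{2n}} .
$$

*With probability at least $1-\delta$, an auditor at level $c\tau+\epsilon+(c+1)\Delta$ accepts before $m_c$ sources have been collected.*

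**Remark 3.** Only $\log m_c$ enters $\Delta$. For both algorithms, the sample size per source is polynomial in $k$, $1/\rho$, $1/\epsilon$ and $\log(1/\delta)$.

## 5 Methodology

Both algorithms start from $\mu_1$, the unit mass at $0$. Neither needs to know $\mathcal G$ or $\tau$. Their updates use the full distribution of each random step, so both are deterministic given the sources.

**Algorithm 1 (mode and split).** Set $a=8/(\rho\epsilon)^2$ and $s=\rho\epsilon/2$. In round $t$:

1. Choose a maximizer $v_t\in\mathcal W$ of $\Psi_{\mu_t}$. Propose $h_t=h_{v_t}$ and receive $D_t$.
2. Let $A_t=\{u:L_{D_t}(u)\ge L_{D_t}(v_t)-\epsilon/2\}$.
3. Form $\mu_{t+1}$ as follows. Keep the mass outside $A_t$. At each $u\in A_t$, discard half of the mass. Distribute the other half according to the law of $\Pi(u+\sigma s\,g_u(z))$, with $z\sim D_t$ and $\sigma$ an independent uniform sign.

The second algorithm uses the shifted loss $\ell(u,z)=\Phi_\rho(\rho_u(z)+\rho/2)$.

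**Algorithm 2 (vote and branch).** Set $\eta=\epsilon/6$, $s=\rho/2$ and $a=\log(1/\eta)/s^2$. In round $t$:

1. Propose $h_t(x)=\arg\min_y\int\ell(u,(x,y))\,d\mu_t(u)$, taking the first minimizer, and receive $D_t$.
2. Form $\mu_{t+1}$ as follows. Each unit of mass at $u$ leaves mass $1-\eta\,\mathbb E_{z\sim D_t}\ell(u,z)$ at $u$. It also creates mass $\eta^2$, distributed according to the law of $\Pi(u+s\,g_u(z))$ with $z\sim D_t$.

## 6 Lower Bounds

We now show that the gap between the two algorithms is unavoidable.

**Hard families.** All our constructions use two labels.

**Lemma 3.** *Let $\rho\le1/2$ and $\beta\in(0,1]$. For each row below and each positive integer $m$ in its range, there is a finite family of finitely supported binary domains with the two stated properties.*

| | Parameter | Range of $m$ | $\lambda_m$ is at most | Worst-domain error is at least |
|---|---|---|---|---|
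| (a) | $0<\theta\le1$ | $m<2^{\lfloor1/(20\rho^2\theta^2)\rfloor-1}$ | $\beta(1-\theta/3)$ | $\beta$, for every classifier |
| (b) | $q=2^p$, integer $p\ge1$ | $m<\exp\big(\lfloor(4p\rho)^{-2}\rfloor/(3q)\big)$ | $\beta(1/2+1/q)$ | $\beta$, for every classifier |
| (c) | integer $q\ge2$ | $m<\exp\big(\lfloor(2q\rho)^{-2}\rfloor/(3q)\big)$ | $2\beta/q$ | $\beta$, for every linear classifier |
| (d) | integer $q\ge3$ | $m\le1/(4q\rho^2)$ | $\beta/q$ | $\beta/2$, for every classifier |

The parameter $\beta$ shows that the multiplicative gaps persist at arbitrarily small loss.

**Results.** Combining Lemma 3 with Corollary 1 determines the growth of the source numbers.

**Theorem 4.** *Let $K=1/(\rho\epsilon)^2$. If $\rho\le1/2$, $\epsilon\le1/4$ and $K\ge1600$, then*

$$
2^{K/640}\le N_1(\rho,\epsilon)\le N_1^{\rm lin}(\rho,\epsilon)\le\lceil4e^{8K}\rceil .
$$

*For fixed $c$ and $\epsilon$, the following hold as $\rho\to0$, with constants depending only on $c$ and $\epsilon$.*

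1. *If $1\le c<2$ and $\epsilon<1-c/2$, then $N_c=\exp(\Theta(1/\rho^2))$.*
2. *If $c\ge2$ and $\epsilon<1/2$, then $N_c=\Theta(1/\rho^2)$.*
3. *If $c\ge1$ and $\epsilon<1$, then $N_c^{\rm lin}=\exp(\Theta(1/\rho^2))$.*

**Remark 4.** These lower bounds also apply to the number of failures when one scoring function is promised to be good on the entire family. For $m<N_c$, take a family that violates the condition in Definition 1, and put $\tau=\lambda_m$. An auditor at level $c\tau+\epsilon$ can reject any deterministic learner $m$ times. The same run occurs on the subfamily of those $m$ answers, and one $w$ has loss at most $\tau$ on all of that subfamily.

## 7 More Analysis and Ablations

**Removing the margin.** Suppose $\lambda_m$ is defined with the 0-1 loss. For every $m$, there is then a family in the plane with $\lambda_m\le1/2$ on which every classifier has worst-domain error 1 (Appendix B). So no finite $m$ works when $c<2$ and $\epsilon<1-c/2$. A margin changes this infinite source number into one that is finite uniformly over all dimensions.

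**Other scoring classes.** Let $\mathcal F$ be a nonempty class of functions from an arbitrary set $\mathcal X$ to $[-1,1]$. Add a free bias by setting $\mathcal F^+=\{f-\theta:f\in\mathcal F,\ |\theta|\le1\}$. Define $\lambda_m$ and $N_c$ for $\mathcal F^+$ using the margin $yf(x)$, finitely supported binary domains, and an infimum in place of the minimum.

Consider a complete binary tree whose nodes carry pairs $(x,\theta)$. It is *$\alpha$-shattered* if, for every sequence of signs $\sigma_j$, some $f\in\mathcal F$ satisfies $\sigma_j(f(x_j)-\theta_j)\ge\alpha$ at all nodes of the corresponding path. The sequential fat-shattering dimension $\mathrm{sfat}_\alpha(\mathcal F)$ is the supremum of the depths of such trees [19].

**Theorem 5.** *Fix $c\in[1,2)$ and consider finitely supported binary domains. The source number $N_c(\rho,\epsilon)$ of $\mathcal F^+$ is finite for all $\rho,\epsilon$ if and only if $\mathrm{sfat}_\alpha(\mathcal F)$ is finite for all $\alpha>0$. For a nonempty class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with the 0-1 loss, the source number is finite for all $\epsilon$ if and only if $\mathcal H$ has finite Littlestone dimension.*

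The positive direction again uses only failure domains. It covers trainable feature extractors, such as fixed-depth networks of unlimited width with bounded inputs, bounded Lipschitz activations and $\ell_1$-bounded incoming weights [19]. The classifier returned need not belong to the class.

**Continuous domains.** Lemma 3(a,b) does not depend on atoms. Replace each support point $x$ by the uniform law on a ball that lies in $\mathcal X$ and within distance $r$ of $x$. Take all domains obtainable in this way. This increases $\lambda_m$ by at most $r/\rho$. By the Lebesgue density theorem, any classifier is constant on some such ball for each $x$, apart from an arbitrarily small fraction. The supremum of its errors is therefore still at least $\beta$.

**Computational cost.** Our results count domains and examples. We make no claim that the algorithms or the auditor can be implemented efficiently.

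## 8 Conclusion

For norm-bounded linear scores, a bounded number of failure domains yields a guarantee on every domain of a family, with no discrepancy or convex-hull term. For deterministic classifiers and fixed small $\epsilon$, this number is exponential in $1/\rho^2$ below factor 2 and linear in $1/\rho^2$ from factor 2 onward. Without a margin it is infinite below factor 2. Two questions remain open: the exact behavior of the exponent as $c\uparrow2$, and the optimal dependence on $\epsilon$ for $c>1$.

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[2] I. Albuquerque, J. Monteiro, M. Darvishi, T. Falk, I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804.

[3] A. Dayal, Vimal K B, L. R. Cenkeramaddi, C. K. Mohan, A. Kumar, V. N. Balasubramanian. MADG: Margin-based adversarial learning for domain generalization. *NeurIPS*, 2023.

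[4] Y. Zhang, T. Liu, M. Long, M. Jordan. Bridging theory and algorithm for domain adaptation. *ICML*, 2019.

[5] G. Blanchard, G. Lee, C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NeurIPS*, 2011.

[6] C. Dwork, L. Hu, H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.

[7] C. Dwork, A. Ghasemi, L. Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468.

[8] E. Rosenfeld, P. Ravikumar, A. Risteski. An online learning approach to interpolation and extrapolation in domain generalization. *AISTATS*, 2022.

[9] R. Chen, B. Lucier, Y. Singer, V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

[10] K. G. Larsen, O. Montasser, N. Zhivotovskiy. Derandomizing multi-distribution learning. *NeurIPS*, 2024.

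[11] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[12] K. Adiprasito, I. Bárány, N. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

[13] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[14] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[15] M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.

[16] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

[17] P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 2017.

[18] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

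[19] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[20] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

[21] Y. H. Jung, B. Kim, A. Tewari. On the equivalence between online and private learnability beyond binary classification. *NeurIPS*, 2020.

[22] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[23] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, second edition. MIT Press, 2018.

[24] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.

[25] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

## Appendix A: Proofs for Section 4

**Proof of Lemma 1.** Projecting a point onto $\mathcal W$ does not increase its distance to any point of $\mathcal W$. Hence $v$ maximizes the smooth function $\Psi_\mu$ over all of $\mathbb R^{k\times d}$, and

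$$
\nabla^2\Psi_\mu(v)=\int\big(4a^2(u-v)\otimes(u-v)-2aI\big)e^{-a\|u-v\|^2}d\mu(u)\preceq0 .
$$

Let $\nu$ be the probability measure with density $e^{-a\|u-v\|^2}/\Psi_\mu(v)$ with respect to $\mu$. For every $\|g\|\le1$, the display gives

$$
\mathbb E_{u\sim\nu}\langle g,u-v\rangle^2\le\frac1{2a}=\Big(\frac{\rho\epsilon}4\Big)^2 .
$$

The vector $g_v(z)$ does not depend on $u$. By (2), Fubini's theorem and Cauchy–Schwarz,

$$
\mathbb E_{u\sim\nu}\big(L_D(v)-L_D(u)\big)_+\le\rho^{-1}\,\mathbb E_z\,\mathbb E_{u\sim\nu}|\langle g_v(z),u-v\rangle|\le\epsilon/4 .
$$

By Markov's inequality, the set $A$ in the lemma has $\nu(A)\ge1/2$. The kernel is at most 1, so $\mu(A)\ge\nu(A)\Psi_\mu(v)$. ∎

**Proof of Lemma 2.** Put $Z=\langle g_u(z),w-u\rangle$. By (2), $\mathbb E|Z|\ge s$. Also,

$$
\|u'-w\|^2\le\|u-w\|^2+s^2-2\sigma sZ .
$$

Average over $\sigma$ and apply Jensen's inequality to $|Z|$. Since $as^2=2$,

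$$
\frac{\mathbb E\,e^{-a\|u'-w\|^2}}{e^{-a\|u-w\|^2}}\ge e^{-as^2}\,\mathbb E\cosh(2as|Z|)\ge e^{-2}\cosh4>2 .\qquad∎
$$

**Proof of Theorem 1.** Each update keeps at least half of the mass, so every $\mu_t$ is nonzero. Suppose some $w$ has $L_{D_t}(w)<L_{D_t}(v_t)-\epsilon$ for all $t\le m_1$.

Every $u\in A_t$ then satisfies the hypothesis of Lemma 2. The half of its mass that is redistributed contributes at least as much to the density at $w$ as the whole did before. Thus

$$
\Psi_{\mu_{t+1}}(w)\ge\Psi_{\mu_t}(w)\ge\Psi_{\mu_1}(w)\ge e^{-a}.
$$

By Lemma 1,

$$
|\mu_t|-|\mu_{t+1}|=\tfrac12\mu_t(A_t)\ge\tfrac14\Psi_{\mu_t}(v_t)\ge\tfrac14\Psi_{\mu_t}(w)\ge\tfrac14e^{-a}.
$$

Since $m_1\ge4e^a$, summing gives $|\mu_{m_1+1}|\le0$, a contradiction. ∎

**Proof of Theorem 2.** Let $\bar\ell_t$ be the mean of $\ell(u,z)$ for independent $u\sim\mu_t/|\mu_t|$ and $z\sim D_t$.

For $y\ne y'$ we have $\rho_u(x,y)+\rho_u(x,y')\le0$. The identity $\Phi_\rho(\rho/2+r)+\Phi_\rho(\rho/2-r)=1$ and monotonicity then give

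$$
\ell(u,(x,y))+\ell(u,(x,y'))\ge1 .
$$

Every label other than the minimizer $h_t(x)$ therefore has mean shifted loss at least $1/2$. Hence $\mathrm{err}_{D_t}(h_t)\le2\bar\ell_t$.

Fix $w$. For any $u$ and $z$, with $u'=\Pi(u+s\,g_u(z))$, we claim that

$$
1-\eta\,\ell(u,z)+\eta^2e^{a(\|u-w\|^2-\|u'-w\|^2)}\ \ge\ 1-\eta\,\Phi_\rho(\rho_w(z)). \tag{4}
$$

If $\rho_w(z)\le\rho_u(z)+s$, then $\ell(u,z)\le\Phi_\rho(\rho_w(z))$ and (4) follows. Otherwise (1) gives $\langle g_u(z),w-u\rangle>s$, so $\|u'-w\|^2\le\|u-w\|^2-s^2$. The left side of (4) is then at least $1-\eta+\eta^2e^{as^2}=1$.

Multiply (4) by $e^{-a\|u-w\|^2}$ and integrate over $\mu_t$ and $D_t$. Together with the definition of the update, this gives

$$
\Psi_{\mu_{t+1}}(w)\ge(1-\eta L_{D_t}(w))\,\Psi_{\mu_t}(w),\qquad|\mu_{t+1}|=(1-\eta\bar\ell_t+\eta^2)\,|\mu_t| .
$$

Write $m=m_2$ and take logarithms in $\Psi_{\mu_{m+1}}(w)\le|\mu_{m+1}|$. Using $\log(1-r)\ge-r-r^2$ for $0\le r\le1/2$, we obtain

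$$
-a-\eta\sum_tL_{D_t}(w)-m\eta^2\le-\eta\sum_t\bar\ell_t+m\eta^2 .
$$

Since $m\ge a/\eta^2$, the average of $\bar\ell_t$ exceeds the average of $L_{D_t}(w)$ by at most $3\eta=\epsilon/2$. ∎

**Proof of Corollary 1.** Suppose the auditor returns $m_c$ domains. Some $w$ has loss at most $\tau$ on all of them. Theorem 1 or 2 then gives a round with $\mathrm{err}_{D_t}(h_t)\le c\tau+\epsilon$, contradicting the auditor's answer.

Taking $\tau=\lambda_{m_c}(\mathcal G)$ bounds the source numbers. For (3), apply Theorem 1 in the same way with an auditor that tests the margin loss instead of the error. ∎

**Proof of Theorem 3.** Maurer's inequality [22] states that, for $B$-Lipschitz maps $\phi_i:\mathbb R^k\to\mathbb R$ and independent uniform signs,

$$
\mathbb E\sup_f\sum_i\sigma_i\phi_i(f(x_i))\le\sqrt2B\;\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(x_i).
$$

The margin loss is $1/\rho$-Lipschitz in $(\langle w_j,x\rangle)_{j\le k}$. For these linear functions, the expectation on the right is at most $\sqrt{nk}$. So the loss class has Rademacher complexity at most $\sqrt{2k/n}/\rho$.

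Condition on the past and on $D_t$, and let $\hat D_t$ be the empirical distribution. By the Rademacher bound [23, Theorem 3.3] and Hoeffding's inequality, each of

$$
\sup_w\big(L_{\hat D_t}(w)-L_{D_t}(w)\big)\le\Delta,\qquad\mathrm{err}_{D_t}(h_t)\le\mathrm{err}_{\hat D_t}(h_t)+\Delta
$$

fails with probability at most $\delta/(2m_c)$. With probability at least $1-\delta$, both hold in every round up to $m_c$ that occurs.

On this event, suppose $m_c$ sources are returned. Some $w$ has loss at most $\tau+\Delta$ on every $\hat D_t$. Theorem 1 or 2 gives a round with $\mathrm{err}_{D_t}(h_t)\le c(\tau+\Delta)+\epsilon+\Delta$, a contradiction. ∎

## Appendix B: Proofs for Section 6

A *chain of length $q\ge2$ and margin $r>0$* consists of points $x_1,\dots,x_{q-1}$ and functions $f_1,\dots,f_q$ such that $f_i(x_j)\ge r$ for $i\le j$ and $f_i(x_j)\le-r$ for $i>j$.

**Lemma 4.** *Given a chain, for $1\le j\le q$ let $E_j$ be uniform on those of $(x_{j-1},+1)$ and $(x_j,-1)$ that exist. Every classifier has error 1 on some $E_j$. For $i\ne j$, the function $f_i$ has margin at least $r$ on at least half of the mass of $E_j$.*

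*Proof.* Given $h$, take the least $j$ with $h(x_j)=+1$, or $j=q$ if there is none. Then $h$ has error 1 on $E_j$. For the second claim, use $(x_{j-1},+1)$ when $i<j$ and $(x_j,-1)$ when $i>j$. ∎

Any $m<q$ of these domains omit some $E_i$, and $f_i$ has error at most $1/2$ on all of them. In the plane, normalizing $x_j=(j,1)$ and $u_i=(1,\frac12-i)$ gives linear chains of every length. This proves the claim about the 0-1 loss in Section 7.

**Lemma 5.** *Let $E_1,\dots,E_q$ be binary domains on a unit ball. Suppose vectors $u_1,\dots,u_q$ of norm at most 1 satisfy*

$$
\Pr_{E_j}[y\langle u_i,x\rangle<r]\le\alpha\le 1\qquad(i\ne j).
$$

*Suppose every classifier (respectively, every linear classifier) has error 1 on some $E_j$. If $T=\lfloor(r/(2\rho))^2\rfloor\ge1$, there is a finite family with the same error property and*

$$
\lambda_m\le\alpha+2(1-\alpha)/q\qquad\text{for }m<e^{T/(3q)} .
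$$

*Vectors of norm at most $1/2$ attain this bound.*

*Proof.* Take $T$ orthogonal copies of the space. For $\mathbf j\in\{1,\dots,q\}^T$, let $D_{\mathbf j}$ choose a copy $l$ uniformly and sample from $E_{j_l}$ in it. The restriction of a classifier to each copy is a classifier, and it is linear if the original is. Choosing a failing index in each copy gives a domain with error 1.

For a uniformly random $\mathbf i\in\{1,\dots,q\}^T$, let $u=(\rho/r)(u_{i_1},\dots,u_{i_T})$. Then $\|u\|\le1/2$ and

$$
L_{D_{\mathbf j}}(u)\le\alpha+(1-\alpha)J/T,\qquad J=|\{l:i_l=j_l\}| .
$$

Here $J$ is binomial with mean $T/q$, so Chernoff's bound gives $\Pr[J\ge2T/q]\le e^{-T/(3q)}$. A union bound over the $m$ chosen domains completes the proof. ∎

**Proof of Lemma 3.** It suffices to treat $\beta=1$ using vectors with $\|u\|^2\le1/2$. For general $\beta$, add a new coordinate $e_0$, replace each $D$ by $\beta D+(1-\beta)\delta_{(e_0,+1)}$, and replace $u$ by $u+\rho e_0$. The new vector has norm at most 1 and its losses are multiplied by $\beta$. Each classifier's error is at least $\beta$ times its error on the original domain.

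*(a)* Take a complete binary tree with $T=\lfloor1/(20\rho^2\theta^2)\rfloor$ levels, and hence $2^{T-1}$ leaves. Give node $v$ the point $x_v=(e_v-e_*)/\sqrt2$, where the vectors $e_v$ and $e_*$ are orthonormal. The family consists of:

- the point mass at $(x_{\rm root},+1)$;
- for each internal node $v$ with children $v_0,v_1$, the uniform law on $(x_v,-1)$, $(x_{v_0},+1)$, $(x_{v_1},+1)$;
- for each leaf $v$, the point mass at $(x_v,-1)$.

A classifier that labels the root $-1$ has error 1 on the first domain. Any other classifier has error 1 on the internal-node or leaf domain of a deepest node that it labels $+1$.

Any $m<2^{T-1}$ domains omit the domain of some leaf. Let $P$ be the path from the root to that leaf, and put

$$
u=\sqrt2\,\theta\rho\Big(e_*+2\sum_{v\in P}e_v\Big).
$$

Then $\|u\|^2\le10T\theta^2\rho^2\le1/2$. The score of $x_v$ is $\theta\rho$ for $v\in P$ and $-\theta\rho$ otherwise. On every domain except the omitted one, at least a third of the mass therefore has margin $\theta\rho$. The loss is at most $1-\theta/3$.

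*(b)* Take orthonormal vectors $e_I$ indexed by the dyadic intervals $I\subsetneq\{1,\dots,q\}$. Each $i$ lies in exactly $p$ of them, so $u_i=p^{-1/2}\sum_{I\ni i}e_I$ is a unit vector.

For $1\le j<q$, partition each of $\{1,\dots,j\}$ and $\{j+1,\dots,q\}$ into at most $p$ dyadic intervals. Call the partitions $\mathcal P_j^+$ and $\mathcal P_j^-$, and put

$$
x_j=(2p)^{-1/2}\Big(\sum_{I\in\mathcal P_j^+}e_I-\sum_{I\in\mathcal P_j^-}e_I\Big).
$$

Then $\|x_j\|\le1$ and $\langle u_i,x_j\rangle=\pm1/(\sqrt2\,p)$, with positive sign exactly when $i\le j$. This is a chain of margin $1/(2p)$. Apply Lemma 4, and then Lemma 5 with $\alpha=1/2$ and $r=1/(2p)$.

*(c)* Take unit vectors $x_1,\dots,x_q$ forming a regular simplex, so that $\sum_jx_j=0$ and $\langle x_i,x_j\rangle=-1/(q-1)$ for $i\neq j$. Let $E_j$ be the point mass at $(x_j,-1)$. Every $u$ has $\langle u,x_j\rangle\ge0$ for some $j$, so every linear classifier has error 1 on some $E_j$. Apply Lemma 5 with $u_i=x_i$, $\alpha=0$ and $r=1/q$.

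*(d)* There is a finite $q$-regular graph with no cycle of length at most $m$ [24]. Orient it arbitrarily and assign orthonormal points to its edges. The domain of a vertex is uniform on its $q$ incident edges, labeled $+1$ if incoming and $-1$ if outgoing. A classifier is wrong on each edge at exactly one endpoint, so its average error over these domains is $1/2$.

A set $S$ of at most $m$ vertices induces a forest. Root each component. Assign each edge inside $S$ to its parent endpoint, and each edge leaving $S$ to its endpoint in $S$. On these edges, let the coordinate of $u$ be $\rho$ times the label at the assigned endpoint. Set all other coordinates to zero. Then $\|u\|^2\le qm\rho^2\le1/4$. Each vertex of $S$ incurs loss only on the edge to its parent, so its loss is at most $1/q$. ∎

**Proof of Theorem 4.** The upper bounds follow from $N_c\le N_c^{\rm lin}\le m_1$ for $c\ge1$, and from $N_c\le m_2$ for $c\ge2$. For the lower bounds, use Lemma 3 with $\beta=1$.

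In part (a), take $\theta=4\epsilon$. Then $\lambda_m+\epsilon<1$ throughout the stated range, so

$$
N_1\ge2^{\lfloor K/320\rfloor-1}\ge2^{K/640}.
$$

For item 1, use part (b) with $q$ such that $c(1/2+1/q)+\epsilon<1$. For item 2, use part (d) with $c/q+\epsilon<1/2$. For item 3, use part (c) with $2c/q+\epsilon<1$. In each case $q$ depends only on $c$ and $\epsilon$. ∎

## Appendix C: Proof of Theorem 5

**Sufficiency.** Let $\alpha=\rho\epsilon/5$. Write $\dim$ for $\mathrm{sfat}_\alpha$, with $\dim\emptyset=-1$. Fix a finite $\alpha$-net $\Theta\subseteq[-1,1]$. For $\theta\in\Theta$ and a nonempty $V\subseteq\mathcal F-\theta$, define

$$
\varphi_V(x)=\sup\big\{r:\dim\{f\in V:f(x)\ge r\}=\dim V\big\}\in[-2,2].
$$

For every $x$, both sets

$$
V_x^+=\{f\in V:f(x)\ge\varphi_V(x)+3\alpha\},\qquad V_x^-=\{f\in V:f(x)\le\varphi_V(x)-3\alpha\}
$$

have dimension below $\dim V$. For $V_x^+$ this follows from the definition. For $V_x^-$, note that $\{f\in V:f(x)\ge\varphi_V(x)-\alpha\}$ has dimension $\dim V$. If $V_x^-$ did too, joining their shattered trees under the root $(x,\varphi_V(x)-2\alpha)$ would give a deeper tree shattered by $V$.

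The ordinary fat-shattering dimension is at most the sequential one, so it is finite at every scale. By [25], $\mathcal F$ is then a uniform Glivenko–Cantelli class. Equivalently, its worst-case Rademacher complexity $\mathfrak R_n$ tends to zero. Fix $n$ with $2\mathfrak R_n\le\alpha$.

For any $D$ and $V$, symmetrization and contraction [23] give

$$
\mathbb E_{x_1,\dots,x_n\sim D}\ \sup_{f\in V}\Big(\mathbb E_D|f-\varphi_V|-\frac1n\sum_i|f(x_i)-\varphi_V(x_i)|\Big)\le2\mathfrak R_n\le\alpha .
$$

So there is a set $S$ of at most $n$ points such that every $f\in V$ with $\mathbb E_D|f-\varphi_V|\ge4\alpha$ lies in $V_x^+\cup V_x^-$ for some $x\in S$.

For each $\theta\in\Theta$, run the following search from $V=\mathcal F-\theta$. Propose $\operatorname{sign}\varphi_V$, receive $D$, choose $S$ as above, and recurse on the nonempty sets $V_x^\pm$ with $x\in S$. The dimension falls at each step, so the total number of rounds is at most

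$$
m=|\Theta|\,(2n)^{\dim\mathcal F+1}.
$$

Given $f^*\in\mathcal F^+$, choose $\theta\in\Theta$ and $f\in\mathcal F-\theta$ with $\|f-f^*\|_\infty\le\alpha$. Take a deepest node $V$ of that search containing $f$, and let $D$ be the domain received there. No child contains $f$, so $\mathbb E_D|f-\varphi_V|<4\alpha$. Hence

$$
\mathrm{err}_D(\operatorname{sign}\varphi_V)\le L_D(\varphi_V)\le L_D(f^*)+5\alpha/\rho=L_D(f^*)+\epsilon .
$$

This holds for every $f^*$. If the search were completed, some round would therefore have error at most $\lambda_m+\epsilon$. An auditor at that level must accept before then, so $N_c\le N_1\le m$.

For a binary class, the 0-1 loss is the margin loss with $\rho=1$, and $\mathrm{sfat}_\alpha$ is the Littlestone dimension for $\alpha\le1$. The same search with $\theta=0$ alone proves the claim.

**Necessity.** We use the following fact [20]. If the nodes of a complete binary tree with $2T$ levels are colored with two colors, it contains a monochromatic complete subtree with $T$ levels. The subtree may skip levels, but it preserves left and right descendants. Such a subtree of a shattered tree is shattered.

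Suppose $\mathrm{sfat}_\alpha(\mathcal F)=\infty$. All thresholds in shattered trees lie in $[-1,1]$. Divide this interval into finitely many intervals of length at most $\alpha$. By repeated use of the fact, one of them contains all thresholds of arbitrarily deep shattered trees. These trees are $\alpha/2$-shattered with the constant threshold $\theta$, the midpoint of that interval.

Fix $q\ge2$. Start with a sufficiently deep such tree and $V=\mathcal F$, and repeat the following $2q$ times.

1. Pick any $f\in V$. Color each node by whether $f\ge\theta$ at its point, and pass to a monochromatic subtree of at least half the depth, rounded down. Let $x$ be the point at its root, and record $(f,x)$ and the color.
2. If $f\ge\theta$ on this subtree, keep the branch on the negative side of the root and restrict $V$ to $\{f':f'(x)\le\theta-\alpha/2\}$. Otherwise keep the positive branch and restrict $V$ to $\{f':f'(x)\ge\theta+\alpha/2\}$.

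The remaining tree is always shattered by the remaining class. Among the recorded pairs, $q$ have the same color. Number them in order.

In the first color, $f_i(x_j)\ge\theta$ for $i\le j$ and $f_i(x_j)\le\theta-\alpha/2$ for $i>j$. The bias $\theta-\alpha/4$ lies between attained values, so it is in $[-1,1]$. Subtracting it gives a chain in $\mathcal F^+$ of length $q$ and margin $\alpha/4$. The second color gives the same conclusion with bias $\theta+\alpha/4$ and the labels exchanged.

Take $\rho=\alpha/4$. For every $m$, Lemma 4 with $q>m$ gives a family with $\lambda_m\le1/2$ on which every classifier has worst-domain error 1. So $N_c(\rho,\epsilon)=\infty$ whenever $\epsilon<1-c/2$.

For a $\{\pm1\}$-valued class, the recorded functions already form a chain of margin 1, up to exchanging the labels. The same conclusion therefore holds for the 0-1 loss. ∎
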